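# A Sharp Heteroskedasticity Threshold for the Square-Root Lasso in High-Dimensional Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kock, Pedersen and Sørensen (2024) propose a fully data-driven square-root Lasso for sparse vector autoregressions and prove the usual error rates for i.i.d. innovations. We determine how far this guarantee extends to conditional heteroskedasticity. Let $H$ be the largest ratio of a score variance to its homoskedastic value, and let $c=1.1$ be the constant in their penalty. Under their remaining assumptions, the rates persist whenever $\limsup H<2c^2=2.42$. This threshold is sharp. Suppose that $H>2c^2$ and that the dimension $p$ is a power of the sample size $n$. If $p^{1-2c^2/H}/n$ vanishes polynomially, then this quantity, times an explicit power of $\ln p$, is the exact worst-case order of the squared error in sufficiently sparse models. If it diverges polynomially, the estimator can be inconsistent in the prediction norm. Under an alternative growth condition and bounded eigenvalues of the score covariances, we also give a necessary and sufficient condition for a given process to retain the prediction and $\ell_2$ rates. Finally, the authors' guarantee for the weighted Lasso holds for every $c>1/\sqrt2$ and for no $c<1/\sqrt2$.

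## 1 Introduction

Large vector autoregressions (VARs) are commonly estimated by $\ell_1$-penalized regression. Standard error bounds, such as those of Basu and Michailidis (2015) and Kock and Callot (2015), require penalties that depend on unknown features of the process. Kock, Pedersen and Sørensen (2024), henceforth KPS, remove this dependence for three estimators. Their weighted Lasso and post-Lasso build on Belloni et al. (2012) and allow conditional heteroskedasticity. Their version of the square-root Lasso (sqrt-Lasso) of Belloni et al. (2011) needs no iteration, but its guarantee assumes i.i.d. innovations. Their simulations show that it can suffer under time-varying volatility, without settling whether the rate or only the constant is affected.

We show that the answer depends on the ratios $H_{ij}$ of the score variances to their homoskedastic values. The usual argument asks the penalty to dominate every score in the system, and it stops at $H_{ij}=c^2$. We prove that the rates survive under any constant bound below $2c^2$, even if a few regressors in each equation violate the bound. Above $2c^2$, one common volatility factor can cause a polynomial loss or inconsistency. The lower bound is not confined to an example. Under an eigenvalue condition and a growth condition, we bound the error of each process from both sides by one explicit function of the $H_{ij}$.

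The closest earlier work concerns independent errors. Belloni et al. (2014) accommodate heteroskedasticity by adding iterated loadings to the sqrt-Lasso, whereas we study the estimator without them. Sun and Zhang (2013) show that, for Gaussian data, many scaled Lasso regressions can be run at once with a penalty below the union-bound level. Bellec et al. (2018) and Derumigny (2018) also separate the penalty level from the confidence level. Bellec (2018) derives lower bounds for under-penalized estimators from a "noise barrier" inequality, which we borrow. Lecué and Shang (2026) give instance-dependent rates for Lasso regression. To our knowledge, neither the threshold nor the two-sided bounds were known for dependent, heteroskedastic data.

The main difficulty is that the threshold depends on an exact constant, while the scores are non-Gaussian and the regressors are generated by past errors. Gaussian concentration conditional on the design is therefore unavailable. Below the threshold we use Maurey's sampling argument [Pisier (1981)], which spreads the cost of a union bound over equations across several coordinates. For the two-sided bounds we show that the noise barrier concentrates, so that one-dimensional moderate deviations determine its size.

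### Outline

Section 2 presents the model and estimators, and Section 3 gives the guarantee below the threshold. Section 4 contains the two-sided bounds, and Section 5 the worst-case example. Section 6 treats the weighted Lasso. Proofs are in the appendices.

### Notation

We write $[k]:=\{1,\dots,k\}$, $L:=\ln(pn)$ and $\bar\Phi:=1-\Phi$, where $\Phi$ is the standard Gaussian distribution function. For positive semidefinite $M$, let $\|v\|_M:=(v^\top Mv)^{1/2}$. For a random scalar, $\|X\|_r$ is the $L_r$-norm and $\|X\|_{\psi_\alpha}:=\sup_{r\ge1}r^{-1/\alpha}\|X\|_r$. For a random vector we take the supremum over unit-length linear combinations. Constants do not depend on $n$, and $C$ denotes a positive constant that may change between occurrences. The symbols $\lesssim$, $\asymp$ and $\lesssim_{\mathrm P}$ have their usual meanings, and "w.p.a.1" means with probability approaching one.

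## 2 Model and Estimators

We observe $Y_{1-q},\dots,Y_n$ from a stationary $p$-dimensional VAR($q$),

$$Y_{t,i}=Z_{t-1}^\top\beta_{0i}+\varepsilon_{t,i},\qquad Z_t:=(Y_t^\top,\dots,Y_{t-q+1}^\top)^\top,\qquad i\in[p],$$

whose law may depend on $n$. Let $\widetilde\Theta_0$ be the companion matrix. Each $\beta_{0i}$ has at most $s\ge1$ non-zero entries. Put

$$\widehat Q_i(\beta):=\frac1n\sum_{t=1}^n(Y_{t,i}-Z_{t-1}^\top\beta)^2,\qquad \widehat\Sigma:=\frac1n\sum_{t=1}^nZ_{t-1}Z_{t-1}^\top,\qquad \Sigma:=\mathrm E[Z_0Z_0^\top],$$

and let $\|v\|_{2,n}:=\|v\|_{\widehat\Sigma}$ be the prediction norm. The penalty level is $\lambda_n^*:=2c\sqrt n\,z$, where

$$z:=\Phi^{-1}\big(1-\gamma_n/(2p^2q)\big),\qquad \gamma_n:=0.1/\ln\max\{n,pq\}.$$

KPS take $c=1.1$, and we allow any constant $c>0$. Note that $z\to\infty$ and $z^2=(2+o(1))\ln(p^2/\gamma_n)\lesssim L$.

The sqrt-Lasso is any

$$\dot\beta_i\in\operatorname*{argmin}_\beta\Big\{\widehat Q_i(\beta)^{1/2}+\frac{\lambda_n^*}{2n}\sum_j\dot\upsilon_j|\beta_j|\Big\},\qquad\dot\upsilon_j^2:=\widehat\Sigma_{jj}.$$

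The weighted Lasso $\widehat\beta_i^{(k)}$ of KPS (Algorithm 1) minimizes $\widehat Q_i(\beta)+(\lambda_n^*/n)\sum_j\widehat\upsilon_{ij}^{(k)}|\beta_j|$ for $k=0,\dots,K$, where

$$(\widehat\upsilon_{ij}^{(k)})^2:=\frac1n\sum_{t=1}^n(Y_{t,i}-Z_{t-1}^\top\widehat\beta_i^{(k-1)})^2Z_{t-1,j}^2,\qquad\widehat\beta_i^{(-1)}:=0.$$

The post-Lasso is least squares on the support of $\widehat\beta_i^{(K)}$. For generic estimators $\widehat\beta_i$, the rates in KPS are

$$\mathcal E:=\max_i\Big(\|\widehat\beta_i-\beta_{0i}\|_{2,n}^2+\|\widehat\beta_i-\beta_{0i}\|_{\ell_2}^2\Big)\lesssim_{\mathrm P}\frac{sL}n,\tag{2.1}$$

$$\max_i\|\widehat\beta_i-\beta_{0i}\|_{\ell_1}\lesssim_{\mathrm P}s\sqrt{L/n}.\tag{2.2}$$

The score of equation $i$ is $g_i:=n^{-1/2}\sum_tZ_{t-1}\varepsilon_{t,i}$. Under the assumptions below, its covariance is $\Omega_i:=\mathrm E[\varepsilon_{0,i}^2Z_{-1}Z_{-1}^\top]$. With $\upsilon_{ij}^2:=(\Omega_i)_{jj}$ and $\sigma_i^2:=\mathrm E[\varepsilon_{0,i}^2]$, define the *heteroskedasticity ratios*

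$$H_{ij}:=\frac{\upsilon_{ij}^2}{\sigma_i^2\Sigma_{jj}}=\frac{\mathrm E[\varepsilon_{0,i}^2Z_{-1,j}^2]}{\mathrm E[\varepsilon_{0,i}^2]\,\mathrm E[Z_{-1,j}^2]}.$$

They all equal one under conditional homoskedasticity.

## 3 Assumptions and Performance Guarantees below the Threshold

The first four assumptions are those of KPS.

**Assumption 1 (Innovations).** There are an i.i.d. process $\{\eta_t\}$, a measurable $F$ and constants $\bar q\in\mathbb N_0$ and $a_1,a_2,\alpha>0$ such that $\varepsilon_t=F(\eta_{t-\bar q},\dots,\eta_t)$ and $\|\varepsilon_0\|_{\psi_\alpha}\le a_1$. Given $\{\eta_u\}_{u<t}$, each $\varepsilon_{t,i}$ has mean zero and variance at least $a_2$.

**Assumption 2 (Companion Matrix).** The order $q$ is constant and $\widetilde\Theta_0$ has spectral radius below one. For constants $b_1,b_2>0$ and $\tau\in(0,1]$, we have $\max_{i\in[p]}\|(\widetilde\Theta_0^k)_{i,1:p}\|_{\ell_2}\le b_1e^{-b_2k^\tau}$ for all $k\ge1$.

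**Assumption 3 (Covariance).** $\Lambda_{\min}(\Sigma)\ge d$ for a constant $d>0$.

**Assumption 4 (Growth and Sparsity).** We have $\tau>1/2$, $(\ln p)^{C(\alpha,\tau)}=o(n)$ and $s^2L^{1/\tau+\widetilde C(2,\alpha)}=o(n)$. Here $\widetilde C(x,\alpha):=\max\{2x/\alpha,1+x/\alpha\}$ and

$$C(\alpha,\tau):=\max\Big\{\frac{\widetilde C(4,\alpha)(1+4\tau)}{4\tau-1},\frac{1+4\tau}{4\tau-2},\frac{1+4\tau}\tau\Big\}.$$

Theorem 3 of KPS gives (2.1)–(2.2) for the sqrt-Lasso when $\bar q=0$. Our first result replaces that restriction by a condition on the $H_{ij}$.

**Theorem 1 (Convergence Rates for Sqrt-Lasso below the Threshold).** *Let Assumptions 1–4 hold. Suppose that, for some constant $\bar H<2c^2$,*

$$\max_{i\in[p]}\#\{j:H_{ij}>\bar H\}\lesssim s.$$

*Then the sqrt-Lasso satisfies (2.1)–(2.2).*

**Remark 1 (Local Volatility).** In the heteroskedastic Design F of KPS, each innovation series is independent of all but three observed series. Censor the volatilities above and below, as KPS suggest in order to enforce Assumption 1. Theorem 1 then applies under Assumption 4, whatever the fixed censoring levels. In that design, heteroskedasticity does not affect the rates. ◇

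## 4 Upper and Lower Bounds for a Given Process

Define

$$N:=\max_{i\in[p]}\frac1{z^2}\sum_{j=1}^{pq}\bar\Phi\Big(\frac{cz}{\sqrt{H_{ij}}}\Big).$$

The sum is proportional to the Gaussian approximation of the expected number of scores that exceed their penalty. The factor $z^{-2}$ is the order of a typical squared excess.

**Assumption 5 (Alternative Growth).** $sL^{A+1}=o(n)$, where $A:=12+2/\tau+6/\alpha$.

**Assumption 6 (Score Covariance).** $\max_i\Lambda_{\max}(\Omega_i)\lesssim1$.

In general, neither of Assumptions 4 and 5 implies the other, and we have not optimized $A$. Assumption 6 holds if the spectral norms of the $\widetilde\Theta_0^k$ have a bounded sum, since $\|Z_0\|_{\psi_\alpha}$ is then bounded.

**Theorem 2 (Two-Sided Error Bounds for Sqrt-Lasso).** *Let Assumptions 1–3 and 5 hold.*

1. *If $N\le n/L^A$, then w.p.a.1*
$$\mathcal E\le C\,\frac{sL+N+L^{1+2/\alpha}}n.$$
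*Under Assumption 6, the term $L^{1+2/\alpha}$ may be dropped.*
2. *If Assumption 6 holds and $N\to\infty$, then w.p.a.1*
$$\mathcal E\ge C^{-1}\min\{N/n,\ L^{-A}\}.$$
3. *If Assumption 6 holds and $sL\lesssim N\le n/L^A$, then w.p.a.1 both $\max_i\|\dot\beta_i-\beta_{0i}\|_{2,n}^2$ and $\max_i\|\dot\beta_i-\beta_{0i}\|_{\ell_2}^2$ lie between $N/(Cn)$ and $CN/n$.*

**Corollary 1 (A Necessary and Sufficient Condition).** *Under Assumptions 1–3, 5 and 6, the sqrt-Lasso satisfies (2.1) if and only if $N\lesssim s\ln(pn)$.*

Under these assumptions, (2.1) also holds at the boundary $\max_{ij}H_{ij}=2c^2$, where $N\to0$.

## 5 Worst-Case Performance above the Threshold

Fix a constant $H>1$.

**Common Volatility Design.** Let $W_t\sim\mathrm N(0,I_p)$ and $\xi_t\sim\mathrm{Bernoulli}(\pi_0)$ be mutually independent i.i.d. sequences, where $\pi_0:=1/(16H-15)$. Take $q=s=1$, set all VAR coefficients to zero, and let

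$$Y_t=\varepsilon_t=\varsigma_tW_t,\qquad\varsigma_t^2:=\frac12+\frac{\xi_t+\xi_{t-1}}{4\pi_0}.$$

The volatility is bounded and bounded away from zero. Moreover, $\mathrm E[\varsigma_t^2]=1$ and $\mathrm E[\varsigma_t^2\varsigma_{t-1}^2]=1+(1-\pi_0)/(16\pi_0)=H$. Hence $\Sigma=I_p$, $\Omega_i=HI_p$ and $H_{ij}\equiv H$. Assumptions 1–3 and 6 hold with $\bar q=1$, $\alpha=2$ and $\tau=1$. Assumptions 4 and 5 hold when $p$ is polynomial in $n$.

**Theorem 3 (Exact Worst-Case Rate and Inconsistency).** *Let $H>\max\{1,2c^2\}$ and $\ln p/\ln n\to b\in(0,\infty)$. Put*

$$\nu:=1-2c^2/H,\qquad N^*:=p^{\nu}(\ln p)^{-3/2-c^2/(2H)}.$$

1. *Suppose that $b\nu<1$. For every process satisfying Assumptions 1–3 with $\max_{ij}H_{ij}\le H$ and $sL\lesssim N^*$, the sqrt-Lasso has $\mathcal E\lesssim_{\mathrm P}N^*/n$. In the Common Volatility Design, both $\max_i\|\dot\beta_i-\beta_{0i}\|_{2,n}^2$ and $\max_i\|\dot\beta_i-\beta_{0i}\|_{\ell_2}^2$ are at least $N^*/(Cn)$ w.p.a.1.*
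2. *Suppose that $b\nu>1$. In the Common Volatility Design, $\|\dot\beta_1-\beta_{01}\|_{2,n}\ge1/C$ w.p.a.1.*

Thus Theorem 3 of KPS becomes false if $\bar q=0$ is replaced by $\bar q=1$. For example, with $c=1.1$, $H=5$ and $p=n^2$, the sqrt-Lasso is inconsistent in the prediction norm. On the same data the weighted Lasso has squared error $\lesssim_{\mathrm P}\ln(n)/n$.

**Remark 2 (Magnitudes).** These results are asymptotic. With $p=128$, $n=1000$ and $c=1.1$, the approximate number of exceedances per equation in this design, $2z^2N$, is about $0.2$ for $H=3$ and $11$ for $H=10$. At such dimensions, $N$ becomes appreciable only well above the threshold. ◇

## 6 The Penalty Constant of the Weighted Lasso

KPS note that their Theorem 1 holds for any $c>1$. Updated loadings estimate $\upsilon_{ij}$, so the weighted Lasso behaves as though $H_{ij}\equiv1$. The threshold then becomes $2c^2=1$.

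**Theorem 4 (Critical Penalty Constant).** *Fix $K\in\mathbb N_0$.*

1. *Let Assumptions 1–4 hold and $c>1/\sqrt2$. Then $\widehat\beta_i^{(K)}$ satisfies (2.1)–(2.2). So does the post-Lasso, provided that $v^\top\Sigma v$ is bounded over unit vectors with at most $s\ln n$ non-zero entries.*
2. *Let Assumptions 1–3, 5 and 6 hold, and suppose that either $K\ge1$ or all VAR coefficients are zero. Put $N^\circ:=pq\,\bar\Phi(cz)/z^2$. If $sL\lesssim N^\circ\le n/L^A$, then w.p.a.1 the error $\mathcal E$ of $\widehat\beta_i^{(K)}$ lies between $N^\circ/(Cn)$ and $CN^\circ/n$.*

If $c<1/\sqrt2$ and $p=n$, then $N^\circ=n^{1-2c^2+o(1)}$. Hence (2.1) fails for every $K$, even for Gaussian white noise.

# Appendices

## A Auxiliary Results

### A.1 Known Inequalities

Let $S$ be a sum of independent centered variables, each bounded by $M$, with total variance $V$. Bernstein's inequality gives $\mathrm P(S>\sqrt{2Vx}+Mx)\le e^{-x}$. By Feller (1943, Theorem 1), if $x>0$ and $(1+x)^3M/\sqrt V$ is below an absolute constant, then

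$$\tfrac12\bar\Phi(x)\le\mathrm P(S>x\sqrt V)\le2\bar\Phi(x).\tag{A.1}$$

Since $\bar\Phi(x)\asymp e^{-x^2/2}/x$ as $x\to\infty$, we also have

$$\bar\Phi(x+O(1/x))\asymp\bar\Phi(x),\qquad\int_0^\infty y\,\bar\Phi(x+y)\,dy\lesssim\bar\Phi(x)/x^2.\tag{A.2}$$

Let $\Psi$ be a function of independent variables, and let $\Psi^{(k)}$ result from replacing the $k$th by an independent copy. Put $V^+:=\sum_k\mathrm E'[(\Psi-\Psi^{(k)})_+^2]$, where $\mathrm E'$ integrates over the copies. The Efron–Stein inequality and Boucheron et al. (2005, Theorem 2) give

$$\operatorname{Var}\Psi\le\mathrm E V^+,\qquad\|(\Psi-\mathrm E\Psi)_+\|_r\le\sqrt{3r\|V^+\|_{r/2}}\quad(r\ge2).\tag{A.3}$$

Under Assumptions 1 and 2, Lemmas E.1 and E.2 of KPS give

$$\max_j\|Z_{0,j}\|_{\psi_\alpha}\le C,\qquad\max_{j\in[pq]}\|(\widetilde\Theta_0^k)_{j,1:p}\|_{\ell_2}\le Ce^{-k^\tau/C}.\tag{A.4}$$

Also, $\Omega_i-a_2\Sigma$ is positive semidefinite. Under Assumption 3, it follows that $\sigma_i$, $\Sigma_{jj}$ and $\upsilon_{ij}$ are uniformly bounded and bounded away from zero.

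Finally, Assumption 4 implies

$$L^{1+4/\alpha+2/\tau}=o(n).\tag{A.5}$$

To see this, put $x:=1+4/\alpha\le\widetilde C(4,\alpha)$. If $x\le4-1/\tau$, then $x+2/\tau\le(1+4\tau)/\tau$. Otherwise $x+2/\tau\le x(1+4\tau)/(4\tau-1)$. Assumption 5 implies (A.5) as well.

### A.2 Approximation by Independent Blocks

**Lemma A.1.** *Let Assumptions 1–3 and (A.5) hold. There are an integer $m\asymp L^{1/\tau}$ and a number $B\asymp L^{1/\alpha}$ with the following properties.*

1. *W.p.a.1, for $k\in\{2,4\}$, the sample mean of every product of $k$ coordinates of $(\varepsilon_t,Z_t,Z_{t-1})$ is within $C\varrho_k$ of its expectation. Here $\varrho_k:=\sqrt{mL/n}+mB^kL/n$.*
2. *Let $J\ge1$ be an integer with $\epsilon:=2JmB^2/\sqrt n\to0$. For each $i$ there is a sum $G_i$ of at most $n$ i.i.d. centered vectors, with entries bounded by $\epsilon$, such that $\operatorname{Cov}(G_i)=\vartheta\Omega_i+O(n^{-5})$ entrywise. Here $0\le1-\vartheta\lesssim1/J+\epsilon$. Moreover, w.p.a.1,*
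$$\max_i\|g_i-G_i\|_{\ell_\infty}\le C(z/\sqrt J+z^2\epsilon).$$

*Proof.* Truncate the moving average representation of $Z_t$ after $\lceil CL^{1/\tau}\rceil$ lags. Then clip its coordinates, and those of $\varepsilon_t$, at $\pm B$, where $B:=CL^{1/\alpha}$. Call the results $\bar Z_t$ and $\bar\varepsilon_t$. For large $C$, (A.4) and the sub-Weibull tail bound give

$$\|Z_{t,j}-\bar Z_{t,j}\|_4+\|\varepsilon_{t,i}-\bar\varepsilon_{t,i}\|_4\le(pn)^{-10}.\tag{A.6}$$

By Markov's inequality, w.p.a.1 all these differences are at most $n^{-5}$ throughout the sample. On that event, $\max_{t,j}|Z_{t,j}|\le B+1$, and passing to barred variables changes the scores and sample means by $O(n^{-2})$. By Hölder's inequality, the expectations change by $O(n^{-10})$.

For some $m\asymp L^{1/\tau}$, the vector $(\bar\varepsilon_t,\bar Z_t,\bar Z_{t-1})$ depends only on $\eta_{t-m+1},\dots,\eta_t$. It is therefore i.i.d. along each residue class modulo $m$. Its products have bounded variances and are bounded by $B^k$. Bernstein's inequality in each class and a union bound over $e^{O(L)}$ events prove Part 1.

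For Part 2, divide the dates into alternating long blocks of length $Jm$ and short blocks of length $m$, leaving fewer than $(J+1)m$ dates. Let $G_i$ be the centered sum of $n^{-1/2}\bar Z_{t-1}\bar\varepsilon_{t,i}$ over the long blocks. The block sums are i.i.d. and bounded by $\epsilon$. The unbarred summands are martingale differences, so (A.6) gives the covariance formula, with $\vartheta$ the fraction of dates in long blocks.

The short blocks are also independent, with total variance $\lesssim1/J$ in each coordinate. Bernstein's inequality with $x=z^2$ bounds their contribution, with failure probability at most $2p^2qe^{-z^2}\to0$. The remaining dates contribute at most $2\epsilon$. ∎

### A.3 Comparison of Sample and Population Norms

Bounds of the following type go back to Rudelson and Vershynin (2008). The multiscale argument follows the approach of Haviv and Regev (2017).

**Lemma A.2.** *Let $X_1,\dots,X_k$, $k\le n$, be i.i.d. in $[-M,M]^{pq}$, and put $S(v):=\sum_l(v^\top X_l)^2$. With probability at least $1-e^{-L^2}$, for all $v$,*

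$$S(v)\le C\big(\mathrm ES(v)+M^2L^3\|v\|_{\ell_1}^2\big),\qquad\mathrm ES(v)\le C\big(S(v)+M^2L^3\|v\|_{\ell_1}^2\big).$$

*Proof.* By homogeneity, take $M=\|v\|_{\ell_1}=1$. Let $\mu_1$ be the counting measure of the sample and $\mu_2:=\mathrm E\mu_1$. For $y=2^{-l}$ with $1\le l\le\lceil\log_2n\rceil$, let $\mathcal U_y$ consist of all averages of $\lceil32y^{-2}\ln(2n)\rceil$ signed coordinate vectors. Then $\ln|\mathcal U_y|\le CL^2/y^2$. For $u\in\mathcal U_y$, put $D_u:=\{x:|u^\top x|>3y/4\}$.

By Bernstein's inequality and a union bound, with the stated probability,

$$\mu_1(D_u)\le2\mu_2(D_u)+CL^2/y^2$$

for all $y$ and $u$. The same holds with $\mu_1$ and $\mu_2$ interchanged.

Now draw $u\in\mathcal U_y$ by sampling $\operatorname{sign}(v_j)e_j$ independently with probabilities $|v_j|$. For every $x$ in the cube, Hoeffding's inequality gives $\mathrm P_u(|(u-v)^\top x|>y/4)\le1/n$. Thus, for either measure $\mu$,

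$$\mu(|v^\top x|>y)-1\le\mathrm E_u\mu(D_u)\le\mu(|v^\top x|>y/2)+1.$$

Consequently $\mu_1(|v^\top x|>y)\le2\mu_2(|v^\top x|>y/2)+CL^2/y^2$, and conversely. Multiply by $y^2$ and sum over $y$. The claim follows because, for $a\in[0,1]$,

$$a^2\le n^{-2}+4\sum_yy^2\mathbf 1(a>y),\qquad\sum_yy^2\mathbf 1(a>y/2)\le6a^2.\qquad∎$$

## B Main Steps in Proving the Theorems

We combine a deterministic lemma with two deviation bounds. For $R>0$, write

$$\|v\|_*:=\max\{\|v\|_\Sigma,\ \|v\|_{\ell_1}/R\}.$$

In the first lemma we fix an equation and drop its index. For the sqrt-Lasso, set $\widehat s:=\widehat Q(\beta_0)^{1/2}$ and $w_j:=cz\widehat s\dot\upsilon_j$. For a weighted Lasso, set $w_j:=cz\widehat\upsilon_j$. In both cases, $h$ is $\sqrt n$ times the estimation error and $T:=\operatorname{supp}\beta_0$.

**Lemma B.1 (Master Lemma).** *Suppose that Assumption 3 holds, $\max_jw_j\le C_0z$ and $\widehat s\ge1/C_0$. The constants below depend only on $C_0$ and $d$.*

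1. *Suppose that $R^2\le n/z^2$ and that, for some $\delta,r>0$ and all $v$,*
$$g^\top v\le\sum_j(w_j-\delta)|v_j|+r\|v\|_*,\tag{B.1}$$
$$\|v\|_\Sigma^2\le C_0\big(\|v\|_{2,n}^2+\|v\|_{\ell_1}^2/R^2\big).\tag{B.2}$$
*If $U:=sz^2+r^2\le\delta^2R^2/C$, then $\|h\|_{2,n}^2+\|h\|_{\ell_2}^2+\delta\|h\|_{\ell_1}\le CU$.*
2. *For all $v$,*
$$\|v\|_{2,n}\|h\|_{2,n}\ge g^\top v-\sum_j\Big(w_j+\frac{Cz^2\|h_T\|_{\ell_1}}n\Big)|v_j|.$$

Part 2 is the noise barrier inequality of Bellec (2018), with a correction for the estimated scale.

**Lemma B.2 (Deviation Bound with Constant $1/\sqrt2$).** *Let Assumptions 1–4 hold, and let $\zeta>1/\sqrt2$ be constant. W.p.a.1, for all $i$ and $v$,*

$$g_i^\top v\le\zeta z\sum_j\upsilon_{ij}|v_j|+Cz\|v\|_\Sigma.$$

Whenever we work under Assumption 5, we set

$$R^2:=n/L^{10+2/\tau+4/\alpha},\qquad\omega:=1+\max_i\max_{\|v\|_*\le1}\|v\|_{\Omega_i}^2.\tag{B.3}$$

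Under Assumption 6, $\omega\lesssim1$. In general $\omega\lesssim L^{2/\alpha}$, because (A.6) gives $\|v\|_{\Omega_i}\le B\|v\|_\Sigma+C(pn)^{-10}\|v\|_{\ell_1}$.

**Lemma B.3 (Two-Sided Deviation Bound).** *Let Assumptions 1–3 and 5 hold. Let $\theta_{ij}$ be non-random with $\theta_{ij}\asymp z$ uniformly, and put $M_i:=z^{-2}\sum_j\bar\Phi(\theta_{ij}/\upsilon_{ij})$.*

1. *W.p.a.1, for all $i$ and $v$,*
$$g_i^\top v\le\sum_j(\theta_{ij}-2/z)|v_j|+C\sqrt{M_i+\omega L}\,\|v\|_*.$$
2. *Let Assumption 6 hold, let $i=i_n$ be non-random, and suppose that $M':=\min\{M_i,n/L^A\}\to\infty$. W.p.a.1,*
$$\max_{\|v\|_*\le1}\Big\{g_i^\top v-\sum_j(\theta_{ij}+1/z)|v_j|\Big\}\ge\sqrt{M'}/C.$$

## C Proofs of Lemmas B.1–B.3

### C.1 Proof of the Master Lemma

By convexity, the objective at every point $\beta_0+u/\sqrt n$, with $u$ on the segment from $0$ to $h$, is at most its value at $\beta_0$. Put $\Delta:=\sum_{j\in T}w_j|u_j|-\sum_{j\notin T}w_j|u_j|$. For the sqrt-Lasso, this gives

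$$\widehat Q(\beta_0+u/\sqrt n)^{1/2}\le\widehat s+\Delta/(n\widehat s).\tag{C.1}$$

Squaring and using $z^2/n\le R^{-2}$ yields

$$\|u\|_{2,n}^2\le2g^\top u+2\Delta+C\|u\|_{\ell_1}^2/R^2.$$

For a weighted Lasso, the same inequality holds without the last term. Insert (B.1) and use $\sum_{j\in T}w_j|u_j|\le Cz\sqrt s\|u\|_\Sigma$ to get

$$\|u\|_{2,n}^2+2\delta\|u\|_{\ell_1}\le C\sqrt U\|u\|_*+C\|u\|_{\ell_1}^2/R^2.$$

By (B.2) and Young's inequality, there is a constant $C_1$ such that

$$\|u\|_{2,n}^2+\delta\|u\|_{\ell_1}\le C_1\big(U+\|u\|_{\ell_1}^2/R^2\big).$$

If $\|u\|_{\ell_1}\le M:=\delta R^2/(2C_1)$, it follows that $\|u\|_{2,n}^2+\delta\|u\|_{\ell_1}/2\le C_1U$. When $4C_1^2U<\delta^2R^2$, this forces $\|u\|_{\ell_1}<M$. No point of the segment can then have $\ell_1$-norm $M$, so the bound applies to $u=h$. Assumption 3 and (B.2) give the $\ell_2$ bound. This proves Part 1.

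For Part 2, the first-order conditions of the sqrt-Lasso give

$$|g_j-(\widehat\Sigma h)_j|\le w_j\widehat Q(\dot\beta)^{1/2}/\widehat s.$$

This also holds if the residuals vanish. By (C.1), the right side is at most $w_j+Cz^2\|h_T\|_{\ell_1}/n$. For a weighted Lasso the bound is $w_j$. Now use $v^\top\widehat\Sigma h\le\|v\|_{2,n}\|h\|_{2,n}$. ∎

### C.2 Proof of Lemma B.2

By (A.5), we can let $J\to\infty$ in Lemma A.1 so slowly that $z\epsilon\to0$. Then $\max_i\|g_i-G_i\|_{\ell_\infty}=o(z)$ w.p.a.1.

Fix an integer $k$ with $(1+1/k)/2<\zeta^2$. Let $\mathcal V_i$ consist of all averages of $k$ vectors from $\{\pm e_j/\upsilon_{ij}:j\in[pq]\}$, with repetition allowed. Put $x:=\ln\big(p(2pq)^k/\gamma_n\big)\lesssim z^2$. Apply Bernstein's inequality to $G_i^\top u$ and take a union bound. W.p.a.1, for all $i$ and $u\in\mathcal V_i$,

$$g_i^\top u\le\sqrt{2x}\,\|u\|_{\Omega_i}+o(z).\tag{C.2}$$

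By homogeneity, it suffices to consider $v$ with $\sum_j\upsilon_{ij}|v_j|=1$. Let $u$ be the average of $k$ independent draws that equal $\operatorname{sign}(v_j)e_j/\upsilon_{ij}$ with probability $\upsilon_{ij}|v_j|$. Each draw has $\Omega_i$-norm one, so $\mathrm E_uu=v$ and $\mathrm E_u\|u\|_{\Omega_i}^2\le\|v\|_{\Omega_i}^2+1/k$. Averaging (C.2) gives

$$g_i^\top v\le\sqrt{2x/k}+\sqrt{2x}\,\|v\|_{\Omega_i}+o(z).$$

The first term is controlled by

$$\frac{2x}k=2\Big(1+\frac1k\Big)\ln p+\frac2k\ln\frac1{\gamma_n}+O(1)\le\Big(1+\frac1k+o(1)\Big)\frac{z^2}2.$$

For the second, the Cauchy–Schwarz inequality and (A.4) give

$$\|v\|_{\Omega_i}^2\le\|\varepsilon_{0,i}^2\,v^\top Z_{-1}\|_2\,\|v\|_\Sigma\le C\|v\|_{\ell_1}\|v\|_\Sigma\le C\|v\|_\Sigma.$$

Hence $\|v\|_{\Omega_i}\le a+C\|v\|_\Sigma/a$ for every $a>0$. A sufficiently small constant $a$ completes the proof. ∎

### C.3 Proof of Lemma B.3

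Take $J:=\lceil L^3\rceil$ in Lemma A.1. Assumption 5 and (B.3) give

$$L^{3/2}\epsilon\to0,\qquad R^2\epsilon^2L^3\to0,\qquad\operatorname{Var}(G_{ij})=\upsilon_{ij}^2(1+o(z^{-2})).$$

They also give $\max_i\|g_i-G_i\|_{\ell_\infty}\le1/z$ w.p.a.1. Fix $i$, drop it from the notation, and write $G=\sum_kX_k$. For non-random $\mathcal J\subseteq[pq]$ and $a\in[-3,3]$, define

$$\Psi:=\max_{\|v\|_*\le1,\ \operatorname{supp}v\subseteq\mathcal J}\Big\{G^\top v-\sum_j(\theta_j+a/z)|v_j|\Big\},\qquad M_{\mathcal J}:=\frac1{z^2}\sum_{j\in\mathcal J}\bar\Phi(\theta_j/\upsilon_j).$$

**Step 1: Mean.** Assumption 3 gives $0\le\Psi$ and $\Psi^2\le d^{-1}\sum_{j\in\mathcal J}(|G_j|-\theta_j-a/z)_+^2$. The expectation of the $j$th summand is

$$\int_0^\infty2y\,\mathrm P(|G_j|>\theta_j+a/z+y)\,dy.$$

By (A.1) and (A.2), the range $y\le C\sqrt L$ contributes $\lesssim z^{-2}\bar\Phi(\theta_j/\upsilon_j)$. On the remaining range, Bernstein's inequality bounds the probability by $2e^{-y\sqrt L/C'}$ for a fixed constant $C'$. For large $C$, that range contributes at most $(pn)^{-2}$. Therefore $\mathrm E\Psi^2\le C(M_{\mathcal J}+1)$.

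**Step 2: Concentration.** Let $v$ attain the maximum defining $\Psi$. Using the same $v$ after replacing $X_k$ by $X_k'$ gives

$$V^+\le\sum_k\mathrm E'\big[(v^\top(X_k-X_k'))^2\big]=\sum_k(v^\top X_k)^2+v^\top\operatorname{Cov}(G)v.$$

By Lemma A.2, this is at most $C\omega$ outside an event of probability $e^{-L^2}$. It is always at most $4nR^2\epsilon^2\le4n$. Thus $\|V^+\|_L\le C\omega+4ne^{-L}\le C\omega$. Apply (A.3) with $r=2L$, followed by Markov's inequality, to obtain

$$\operatorname{Var}\Psi\le C\omega,\qquad\mathrm P\big(\Psi^2>C(M_{\mathcal J}+\omega L)\big)\le(pn)^{-2}.\tag{C.3}$$

Part 1 follows by taking $\mathcal J=[pq]$ and $a=-3$, with a union bound over $i$.

**Step 3: Lower bound.** Each summand of $M_{\mathcal J}$ is at most one, so we can choose $\mathcal J$ with $M'/2\le M_{\mathcal J}\le M'$. Take $a=2$, and let $D$ be the number of $j\in\mathcal J$ with $|G_j|>\theta_j+3/z$. By (A.1) and (A.2), $\mathrm ED\ge z^2M'/C$.

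Assumption 6 implies that $\Lambda_{\max}(\Sigma)\le\phi$ for a constant $\phi\ge1$. Select $D':=\min\{D,\lfloor R^2\rfloor\}$ of the counted coordinates. Set $v_j=\operatorname{sign}(G_j)/\sqrt{\phi D'}$ on them and $v_j=0$ elsewhere. Then $\|v\|_*\le1$, which shows that $D'\le\phi z^2\Psi^2$.

Since $z^2(M'+L)=o(R^2)$, (C.3) implies that $D'=D$ outside an event of probability $(pn)^{-2}$. Hence

$$\mathrm ED\le\phi z^2\,\mathrm E\Psi^2+pq(pn)^{-2},$$

and so $\mathrm E\Psi^2\ge M'/C$. As $\operatorname{Var}\Psi\le C$ and $M'\to\infty$, Chebyshev's inequality gives $\Psi\ge\sqrt{M'}/C$ w.p.a.1. Replacing $G$ by $g$ proves Part 2. ∎

## D Proofs of Theorems 1–4

All statements about random quantities in this appendix hold w.p.a.1, uniformly in $i$ and $j$ where applicable.

### D.1 Proof of Theorem 1

Assumption 4 gives $s\varrho_2\to0$. Take $R^{-2}:=C\varrho_2+z^2/n$. Then $s=o(R^2)$, and Lemma A.1 gives

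$$\big|\|v\|_{2,n}^2-\|v\|_\Sigma^2\big|\le\|v\|_{\ell_1}^2/R^2.\tag{D.1}$$

This verifies (B.2). The same lemma gives $\widehat s=\sigma_i+o(1)$ and $w_j=(1+o(1))cz\sigma_i\Sigma_{jj}^{1/2}$.

Choose $\zeta>1/\sqrt2$ with $\zeta^2\bar H<c^2$. For some $\delta\asymp z$, we have $\zeta z\upsilon_{ij}\le w_j-\delta$ whenever $H_{ij}\le\bar H$. The remaining $O(s)$ coordinates contribute at most $Cz\sqrt s\|v\|_\Sigma$ to $\sum_j(\zeta z\upsilon_{ij}-w_j+\delta)|v_j|$. Lemma B.2 therefore gives (B.1) with $r=Cz\sqrt s$.

Now $U\asymp sz^2=o(\delta^2R^2)$. The Master Lemma and $z^2\lesssim L$ yield (2.1)–(2.2). ∎

### D.2 Proofs of Theorem 2 and Corollary 1

Use $R$ from (B.3). Apply Lemma A.2 to $\bar Z_{t-1}$ in each residue class modulo $m$, and sum over the classes. Since $mB^2L^3/n\lesssim R^{-2}$, we obtain (B.2) and

$$\|v\|_{2,n}\le C\|v\|_*\quad\text{for all }v.\tag{D.2}$$

Set $\theta_{ij}:=cz\sigma_i\Sigma_{jj}^{1/2}$, so that $\max_iM_i=N$. Lemma A.1 gives $\widehat s=\sigma_i+o(1)$ and $w_j=\theta_{ij}+o(1/z)$.

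*Part 1.* Lemma B.3 gives (B.1) with $\delta=1/z$ and $r^2=C(N+\omega L)$. Assumption 5 and $N\le n/L^A$ imply

$$z^2(sL+N+L^{1+2/\alpha})=o(R^2).\tag{D.3}$$

The Master Lemma therefore applies with $U\lesssim sL+N+\omega L$. It also gives $\|h\|_{\ell_1}\le CzU$.

*Part 2.* Take an equation with $M_i=N$, and put $N':=\min\{N,n/L^A\}$. If $\|h\|_{\ell_2}^2>LN'$, the claim holds. Otherwise,

$$z^2\|h_T\|_{\ell_1}/n\le z^2\sqrt{sLN'}/n=o(1/z).$$

Insert the maximizer from Lemma B.3(2) into Lemma B.1(2). By (D.2), this gives $\|h\|_{2,n}^2\ge N'/C$.

*Part 3.* Part 1 gives the upper bounds, and in particular $\|h\|_{\ell_2}^2\le CN\le LN$. The preceding argument then gives $\|h\|_{2,n}^2\ge N/C$. By (D.3), $\|h\|_{\ell_1}^2/R^2\lesssim z^2N^2/R^2=o(N)$. Thus (D.2) forces $\|h\|_\Sigma^2\ge N/C$. Since $\Lambda_{\max}(\Sigma)$ is bounded, $\|h\|_{\ell_2}^2\ge N/C$.

*Corollary.* If $N\lesssim sL$, apply Part 1. Otherwise $N/(sL)\to\infty$ along a subsequence. By Assumption 5, $N'/(sL)\to\infty$ along the same subsequence, and Part 2 contradicts (2.1). ∎

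### D.3 Proof of Theorem 3

*Part 1.* Here $\gamma_n\asymp1/\ln p$ and $z^2\sim4\ln p$. Hence $e^{-z^2/2}\asymp z\bar\Phi(z)\asymp p^{-2}(\ln p)^{-1/2}$, and

$$pq\,z^{-2}\,\bar\Phi(cz/\sqrt H)\asymp pz^{-3}\big(e^{-z^2/2}\big)^{c^2/H}\asymp N^*.$$

Thus $N\lesssim N^*$ for every process in the statement, and $N\asymp N^*$ in the Common Volatility Design. Since $N^*=n^{b\nu+o(1)}$ with $0<b\nu<1$, all growth conditions of Theorem 2 hold, and $L^{1+2/\alpha}\lesssim N^*$. Parts 1 and 3 of that theorem give the claim.

*Part 2.* Condition on the volatilities and on $\{W_{t,1}\}$. The scores $g_{1j}$, $j\ge2$, are then independent $\mathrm N(0,\widehat H)$ variables, where

$$\widehat H:=\frac1n\sum_t\varsigma_{t-1}^2\varepsilon_{t,1}^2\to_{\mathrm P}H.$$

Choose $c'>c$ with $b(1-2c'^2/H)>1$. The number of these scores above $c'z$ is conditionally binomial with mean $p^{1-2c'^2/H+o_{\mathrm P}(1)}$, so it exceeds $n$. Let $v$ be the indicator vector of $k:=\lfloor n/L\rfloor$ such coordinates.

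For a fixed set $\mathcal J$ of size $k$, the variable $k^{-1}\sum_t(\sum_{j\in\mathcal J}W_{t-1,j})^2$ is $\chi_n^2$. There are at most $p^k\le e^n$ such sets. A union bound and the boundedness of $\varsigma_t$ give $\|v\|_{2,n}^2\le Ck$.

Finally, $T=\emptyset$ and $w_j=(c+o(1))z$. Lemma B.1(2) yields

$$C\sqrt k\,\|h\|_{2,n}\ge(c'-c-o(1))zk.$$

Therefore $\|h\|_{2,n}^2\ge z^2k/C\ge n/C$. ∎

### D.4 Proof of Theorem 4

By Assumption 1, $\mathrm E[Y_{0,i}^2Z_{-1,j}^2]\ge\upsilon_{ij}^2$, with equality when the VAR coefficients vanish. Lemma A.1 and the triangle inequality give

$$\upsilon_{ij}-C\varrho_4\le\widehat\upsilon_{ij}^{(0)}\le C,\qquad|\widehat\upsilon_{ij}^{(k+1)}-\upsilon_{ij}|\le C\varrho_4+(B+1)\|\widehat\beta_i^{(k)}-\beta_{0i}\|_{2,n}.\tag{D.4}$$

When the coefficients vanish, also $|\widehat\upsilon_{ij}^{(0)}-\upsilon_{ij}|\le C\varrho_4$.

*Part 1.* Take $R$ as in Section D.1 and $\zeta\in(1/\sqrt2,c)$. Suppose that the current loadings lie between $\upsilon_{ij}-o(1)$ and $C$. Lemma B.2 then gives (B.1) with $\delta\asymp r\asymp z$, and the Master Lemma gives (2.1)–(2.2). Under Assumption 4, $\varrho_4\to0$ and $B^2sL/n\to0$. Thus (D.4) starts and continues the induction on $k$.

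For the post-Lasso, let $\widehat T$ be the selected set and $D$ a large integer constant. Let $v$ agree with $\operatorname{sign}\widehat\beta^{(K)}$ on $l:=\min\{|\widehat T|,Ds\}$ selected coordinates and vanish elsewhere. The first-order conditions give $\sum_jw_j|v_j|=g^\top v-v^\top\widehat\Sigma h$. By (B.1), (D.1) and the sparse eigenvalue condition,

$$\delta l\le r\|v\|_*+\|v\|_{2,n}\|h\|_{2,n}\le Cz\sqrt{sl}.$$

For large $n$, the constant does not depend on $D$. Taking $D$ large gives $|\widehat T|\le Cs$.

Under the present assumptions, Theorem F.1 of KPS states that least squares refitting preserves (2.1)–(2.2) for any first-stage estimators that satisfy these rates and have $\max_i|\widehat T_i\setminus T_i|\lesssim_{\mathrm P}s$. This completes Part 1.

*Part 2.* Repeat Section D.2 with $\theta_{ij}:=cz\upsilon_{ij}$, so that $M_i=N^\circ$ for every $i$. The upper bound there uses only $\theta_{ij}-o(1/z)\le w_j\le Cz$. Both $\varrho_4$ and $B\sqrt{N^\circ/n}$ are $o(z^{-2})$, so (D.4) and induction give the upper bound at every step.

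They also give $w_j=\theta_{ij}+o(1/z)$ at every step $k\ge1$, and at step $0$ if the coefficients vanish. The lower bound argument of Section D.2 then applies unchanged. ∎
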